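\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}\,}
\newcommand{\sgn}{\mathrm{sgn}\,}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\begin{document}

\title{Phase transition and super-diffusion\\ in a voting model with finite memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sequential voting by independent voters and copycats. Each copycat follows the majority of $R$ recent votes, where $R$ is random and finite. For every fraction $0<p<1$ of copycats and every law of $R$, the variance of the vote count grows faster than the time $t$ if and only if the independent voters are unbiased and $\E\sqrt R=\infty$. We then find the critical behaviour for small $p$ in the block version of the model, in which a copycat reads the last completed period of length $R$, with $P(R=3^j)\propto3^{-aj}$. At $a=1/2$ the variance is $t\exp[(c_*+o(1))\sqrt{2\log t}\,]$, with an explicit constant $c_*\approx3.094$. At $a=1/2-\epsilon$, for small $\epsilon>0$, it is of order $t^{1+\eta}$ with $\eta=c_*\sqrt\epsilon+O(\epsilon)$, and the limit law along $t=3^n$ is not Gaussian. Neither $\eta$ nor this law depends on $p$. The proof is a rigorous renormalization group analysis.
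\end{abstract}

\section{Introduction}

In a Keynesian beauty contest it pays to choose what the others choose. Hisakado and Mori \cite{HM} described such a contest by a sequence of independent voters and copycats. Their copycats see all earlier votes and follow them proportionally. When the fraction $p$ of copycats reaches $1/2$, the vote count becomes super-diffusive (see also \cite{Hod}). They left two questions. Can this transition be observed when memory is finite? What happens when the copycats are digital, that is, when they follow the visible majority as in \cite{Curty}?

Digital copycats were studied in \cite{Digital,FSS}. If all of them have the same finite memory, correlations decay exponentially and the count is diffusive \cite{FSS}. Here we let the memory $R$ vary from voter to voter. With unbiased independent voters, this is the model of Bramson and Kalikow \cite{BK}. Work on that model has concentrated on the number of stationary laws. There can be several when the tail of $R$ is extremely heavy \cite{BK,GGT}, and there is only one when $\sum_nP(R>n)^2<\infty$ \cite{JO}. Mixing rates for general chains with slowly decaying memory were obtained in \cite{GT}. We know of no earlier determination of the super-diffusive threshold or of the behaviour near it.

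We show that the transition survives finite memory and that its position does not depend on $p$. If $P(R>n)$ is of order $n^{-a}$, it occurs at $a=1/2$. We then study the neighbourhood of this point for small $p$, using the block updating introduced in \cite[section 3.4]{FSS}. For $a=1/2-\epsilon$, the copycats whose memory is comparable to $t$ would by themselves produce a variance $t^{1+2\epsilon}$. The true correction to the exponent is of order $\sqrt\epsilon$, because each scale of memory is amplified by all shorter ones. The same mechanism amplifies a weak preference of the independent voters by an unbounded factor.

Our method follows the treatment of Dyson's hierarchical model by Bleher and Sinai \cite{BS}. Here, however, influence crosses every block boundary, so we renormalize transition kernels. Expansions in $\sqrt\epsilon$, and corrections exponential in the square root of a logarithm, are known from non-rigorous studies of disordered magnets \cite{Kh,Ah}.

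Section 2 defines the model. Section 3 gives the exact criterion for super-diffusion. Section 4 treats the critical behaviour, and section 5 lists what remains open. Technical proofs are in the appendices.

\section{Model}

Voter $t=1,2,\dots$ casts a vote $X_t=\pm1$. We write $S_t=X_1+\dots+X_t$, and $S_I$ for the sum over an interval $I$. With probability $1-p$ the voter is independent and votes $+1$ with probability $q$. With probability $p\in(0,1)$ she is a copycat and draws a memory $R\in\{1,2,\dots\}$. All these choices are independent. A copycat follows the majority in an interval $I=I(t,R)$, and tosses a fair coin if $S_I=0$. We consider two rules.

\begin{itemize}
\item \emph{Sliding rule} \cite{Digital,BK}: $I$ consists of the last $\min(R,t-1)$ votes.
\item \emph{Block rule} \cite{FSS}: time is divided into periods of length $R$, and $I$ is the last completed period. It is empty if $t\le R$.
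\end{itemize}
The second rule describes voters who read a daily, weekly or monthly ranking. Under both rules $I\subset[t-2|I|,t-1]$ and $|I|\le R$, with equality if $R<t$. With $\sgn0=0$, the evolution is given by
\begin{equation}\label{drift}
\E[X_t\mid X_1,\dots,X_{t-1}]=h+p\sum_rP(R=r)\,\sgn S_{I(t,r)},
\end{equation}
where $h=(1-p)(2q-1)$ is called the field. The right side increases with $h$ and with the earlier votes, so processes with ordered fields can be coupled monotonically.

Let $q=1/2$. Given the types and memories, each vote is an odd increasing function of independent fair coins. By Harris' inequality \cite{Harris}, any two such functions satisfy
\begin{equation}\label{harris}
\E[FG]\ge0 .
\end{equation}
In particular, $\Var S_t$ increases with $t$. Below, $c$ and $C$ are positive constants that may change from line to line.

\section{Exact criterion for general memory}

\begin{theorem}
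For both rules, every $0<p<1$ and every law of $R$, the following hold.

(i) If $q=1/2$, then $\Var S_t\ge t+ct\,\E[\sqrt R;R\le t/2]$. Hence $\Var S_t/t\to\infty$ if $\E\sqrt R=\infty$. For the sliding rule we also have $\Var S_t\ge(p\,\E\min(R,t))^2$.

(ii) If $q\ne1/2$ or $\E\sqrt R<\infty$, then $\Var S_t=O(t)$.
\end{theorem}

We first prove (i). Let $Z_I$ be the sum of the independent votes in $I$. By (\ref{harris}),
\[
\E[S_{t-1}\sgn S_I]\ge\E|S_I|\ge\E[S_I\,\sgn Z_I]\ge\E|Z_I|\ge c\sqrt{|I|}.
\]
Thus (\ref{drift}) gives $\E[X_tS_{t-1}]\ge c\,\E[\sqrt R;R<t]$, and we sum over $t$. For the sliding rule, we use
\[
|S_t|-|S_{t-1}|=X_t\,\sgn S_{t-1}+1_{\{S_{t-1}=0\}}.
\]
By (\ref{drift}) and (\ref{harris}), this has mean at least $pP(R\ge t)$. Therefore $\E|S_t|\ge p\,\E\min(R,t)$.

Next we prove (ii) for $q=1/2$; the case $q\neq1/2$ is in Appendix A. We combine a coupling in the spirit of \cite{JO,GT} with a recursion for conditional means in the spirit of \cite{MW}. Put $T(n)=P(2R>n)$ and $\kappa(t)=\sqrt t\,T(t)$. Since $\E\sqrt R<\infty$, both $\sum_j\kappa(16^j)$ and $\sum_nT(n)^2$ are finite.

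Take two histories of equal length whose last $n$ votes agree. Their conditional means (\ref{drift}) differ by at most $2T(n)$ and lie in $[-p,p]$. Hence the laws $P,\tilde P$ of the next $l\le\infty$ votes satisfy
\begin{equation}\label{chi}
\int(dP/d\tilde P)^2\,d\tilde P\le\exp\Big(C\sum_{0\le i<l}T(n+i)^2\Big).
\end{equation}
Now take any two histories of equal length. We continue them with the same randomness until $n$ consecutive voters are independent, and then couple their whole futures maximally. By (\ref{chi}), this succeeds with high probability when $n$ is large. So the continuations can be made to agree after their first $t$ votes, except with a probability $\pi(t)\to0$ that is uniform in the histories.

For a history $x$, let $\varphi_t(x)$ be the conditional mean of the sum of the next $t$ votes. Let $\Delta(t)=\sup_x|\varphi_t(x)|$, and let $s(t)$ be the supremum of the conditional standard deviation of this sum. If two histories of equal length agree in their last $t$ votes, their values of $\varphi_t$ differ by at most $C\kappa(t)s(t)$, by (\ref{chi}) and the Cauchy--Schwarz inequality.

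We split $16t$ votes into $16$ blocks. For the last $14$ blocks we couple the continuations of $x$ and $-x$, whose means are opposite. This gives the first of the inequalities
\[
\Delta(16t)\le(2+14\pi(t))\Delta(t)+C\kappa(t)s(t),\qquad s(16t)\le4s(t)+16\Delta(t).
\]
The second holds because the conditionally centred block sums are orthogonal. For large $j$, the quantity $V_j=4^{-j}[s(16^j)+16\Delta(16^j)]$ therefore satisfies $V_{j+1}\le(1+C\kappa(16^j))V_j$, and so it is bounded. Since $\Var S_t$ is increasing, $\Var S_t=O(t)$.

\section{Asymptotic cases near $a=1/2$}

In this section we use the block rule with
\[
\lambda_j\equiv pP(R=3^j)=p(1-3^{-a})3^{-aj}\quad(j\ge0),\qquad a=\tfrac12-\epsilon .
\]
The periods are odd, so a completed period has no tie. By Theorem 1, the count is diffusive for $a>1/2$. We define
\[
\Theta=\sum_{i\in\mathbb Z}\big(3^{|i|/2}\arcsin3^{-|i|/2}-1\big)\approx0.7607,\qquad
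c_*=\sqrt{\frac{8}{\Theta\log3}}\approx3.094 .
\]

\begin{theorem}
There are $p_0,\epsilon_0>0$ such that the following hold in this model for $0<p\le p_0$.

(i) Let $q=1/2$ and $\epsilon=0$. Then
\[
\Var S_t=t\exp\big[c_*\sqrt{2\log t}+O(\log\log t)\big],
\]
and $S_t/\sqrt{\Var S_t}$ converges to the standard Gaussian law along $t=3^n$.

(ii) Let $q=1/2$ and $0<\epsilon\le\epsilon_0$. Then
\[
\Var S_t\asymp t^{1+\eta},\qquad\eta=c_*\sqrt\epsilon+O(\epsilon).
\]
Along $t=3^n$, $S_t/\sqrt{\Var S_t}$ converges to a non-Gaussian law with fourth cumulant $-\frac34\eta\log3+O(\epsilon)$. This law and $\eta$ do not depend on $p$.

(iii) As $h\downarrow0$, the lower and upper limits of $S_t/t$ are almost surely
\[
h\exp\big[c_*\sqrt{\log(1/h)}+O(\log\log(1/h))\big]
\]
if $\epsilon=0$, and of order $h^{(1-\eta)/(2a)}$ if $0<\epsilon\le\epsilon_0$.
\end{theorem}

The constants implied in the estimates for $t\to\infty$ and $h\downarrow0$ may depend on $p$ and $\epsilon$.

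\subsection{Renormalization map}

Consider a period of $3^n$ votes in a constant field, and keep only the terms $r<3^n$ in (\ref{drift}). The past enters only through $y\in\{-1,0,1\}^{\mathbb N}$, where $y_i$ is the sign of the sum of the last $3^{n-i}$ votes. We set $y_i=0$ for $i>n$, and $y=0$ at the start of the voting. The period produces a sum $x$ and a new state $y'$.

Accordingly, a \emph{kernel} is a family $f(z;y,dx,dy')$ of complex measures that is holomorphic in the field $z$ and real for real $z$. Let $\theta=3^{-1/4}$. For a function $\phi$ of the state, put
\[
\|\phi\|=\sup|\phi|+\sup_{i\ge0}\theta^{-i}\sup\{|\phi(y)-\phi(\tilde y)|:y_l=\tilde y_l\text{ for }l\le i\}.
\]
A test function $u(x,y')$ is one with $\|u(x,\cdot)\|\le e^{|x|}$. Its integral $f(z)u$ is a function of $y$, and we set
\[
\|f\|=\sup_{|z|<1}\sup_u\|f(z)u\|,\qquad
\|\partial f\|=\sup_{|z|<1}\sup_u\|f(z)\partial_xu\|.
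\]
In the second formula, $f$ has a density in $x$ and $u$ is Lipschitz in $x$. We pass to the completion in $\|\cdot\|$ when necessary.

The product $f*\tilde f$ feeds the output state of $f$ into $\tilde f$ and adds the sums. We have $\|f*\tilde f\|\le\|f\|\|\tilde f\|$, and $\partial$ can be put on either factor. The restrictions $f^\pm=1_{\{\pm x>0\}}f$ satisfy $\|f^\pm\|\le\|f\|$. They also satisfy $\|\partial f^\pm\|\le2\|\partial f\|$, as we see by testing with $(u-u(0,\cdot))1_{\{\pm x>0\}}$.

We join three periods and add the next class of copycats with strength $g$. For the input state $(e,y)$, this gives
\begin{equation}\label{C}
\cC(g,f)(z)=\sum_{e_1,e_2,e_3=\pm1}f^{e_1}(z+ge)*f^{e_2}(z+ge_1)*f^{e_3}(z+ge_2).
\end{equation}
Here $y$ enters the first factor, and $e_3$ is placed in front of the output state. We take $|g|<1/8$ and measure the norm of $\cC$ on $|z|<3/4$. Then $\cC$ is analytic in $(g,f)$.

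Let $W$ be a Brownian motion. The Gaussian kernel, which ignores its input, is
\[
\gamma(z)u=\E\big[e^{zW_1-z^2/2}u(W_1,y')\big],\qquad y_i'=\sgn(W_1-W_{1-3^{-i}}).
\]
It is smooth in $x$ because $W_{2/3}$ is independent of $y'$. We write $f=\gamma+\delta$.

For $f=\gamma$, the operator $\phi\mapsto f(z)(e^{\omega x}\phi)$ has rank one and eigenvalue $e^{\omega z+\omega^2/2}$. A simple isolated eigenvalue is analytic under bounded analytic perturbations \cite{Kato}. For small $\delta$ and $|z|,|\omega|<1/2$ we thus obtain an eigenvalue $e^{\Lambda(z,\omega)}$. Put
\[
m(f)=\partial_z\partial_\omega\Lambda(0,0),\qquad v(f)=\partial_\omega^2\Lambda(0,0).
\]
These are the long-run susceptibility and variance per period. They are defined in the same way near $\cC(0,\gamma)$, and we set
\[
A=\frac{m(\cC(g,f))}{3m(f)},\qquad B=\frac{v(\cC(g,f))}{3v(f)}.
\]
Let $\cS_{A,B}$ divide $x$ by $\sqrt{3B}$ and replace $z$ by $z\sqrt{3B}/(3A)$. The renormalization map is
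\begin{equation}\label{RG}
g_+=3^\epsilon gA/\sqrt B,\qquad f_+=\cS_{A,B}\,\cC(g,f).
\end{equation}
It preserves $m$ and $v$, and it fixes $(0,\gamma)$.

We call a kernel symmetric if it is invariant under reversing the signs of $z,x,y,y'$. We call $f$ \emph{admissible} if it is symmetric, $f1=1$, $m(f)=v(f)=1$ and $\|\partial f\|\le M$. Here $M$ is a large absolute constant, fixed in Appendix C.

\begin{lemma}
On symmetric kernels of mass zero there are an operator $L_0$ of spectral radius less than one and an element $b$ with the following property. For small $\tau$, admissible $f$ and $|g|,\|\delta\|\le\tau$, the kernel $f_+$ is admissible and
\[
\delta_+=L_0\delta+gb+E(g,\delta).
\]
Moreover $E(0,0)=0$, and $E$ has Lipschitz constant at most $C\tau$ on this set.
\end{lemma}

To place the voting model in this setting, we add to the sum $S$ of each period of length $3^n$ an independent variable $U$, uniform on $(-1,1)$. Let $\chi_n$ and $s_n^2$ be the long-run susceptibility and variance of $S+U$ per period, with only the terms $r<3^n$ present. Let $f_n(z)$ be the kernel of $x=(S+U)/s_n$ in the field $zs_n/\chi_n$; it is a polynomial in $z$. Put $g_n=\lambda_n\chi_n/s_n$.

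\begin{lemma}
(a) For every small $\tau$ there are $n_0$ and $p_0>0$ such that, for $p\le p_0$ and $0\le\epsilon\le1/4$, the kernel $f_{n_0}$ is admissible and $g_{n_0},\|\delta_{n_0}\|,1/s_{n_0}\le\tau^3$.

(b) If $f_n$ is admissible and $g_n,\|\delta_n\|,1/s_n$ are small, then $f_{n+1}$ is admissible. With (\ref{RG}) evaluated at $(g_n,f_n)$,
\[
\|f_{n+1}-f_+\|+\Big|\log\frac{g_{n+1}}{g_+}\Big|+\Big|\log\frac{s_{n+1}^2}{3Bs_n^2}\Big|\le\frac C{s_n}.
\]
\end{lemma}

Both lemmas are proved in Appendices B and C.

\subsection{Coefficients of the map}

At $g=0$ the eigenvalue of $\cC(0,f)$ is the cube of that of $f$, so $A=B=1$. At $\delta=0$ the successive sums obey $x_l=z+g\,\sgn x_{l-1}+G_l$, with independent standard Gaussian variables $G_l$. With $k=\sqrt{2/\pi}$, this gives $A=1+kg+O(g^2)$ and $B=1+2kg+O(g^2)$. Thus the term of first order cancels in $B/A^2$.

Put $\hat\delta=(1-L_0)^{-1}b$ and $w=\delta-g\hat\delta$. By analyticity, there is a constant $K$ such that
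\begin{align}
\log B&=2kg+O(g^2+g\|w\|),\label{B}\\
\log(B/A^2)&=Kg^2+O(g^3+g\|w\|).\label{K}
\end{align}

To calculate $K$, we take $\epsilon=0$ and iterate (\ref{RG}) $n$ times from $(g,\gamma)$, with $n$ fixed and $g\to0$. By Lemma 1, the $j$th iterate has $w=-gL_0^j\hat\delta+O(g^2)$. The $n$th iterate describes the process
\[
S_t=W_t+gY_t,\qquad Y_t=\sum_{j<n}3^{-j/2}\int_0^t\sgn S_{I_j(s)}\,ds,
\]
where $I_j(s)$ is the last completed period of length $3^j$. Let $\chi$ and $\sigma^2$ be its susceptibility and variance per unit time. Then $\sigma^2/\chi^2$ is the product of the $n$ factors $B/A^2$. By (\ref{K}), the coefficient of $g^2$ in $\log(\sigma^2/\chi^2)$ is $nK+O(1)$.

On the other hand, Girsanov's formula gives $\chi=\lim\E[S_tW_t]/t$. Hence we have the exact relation
\[
\sigma^2-\chi^2=g^2\lim_{t\to\infty}\Big[\frac{\Var Y_t}t-\Big(\frac{\E[Y_tW_t]}t\Big)^2\Big].
\]
The limit is continuous in $g$, since the $n$ relevant signs form a uniformly ergodic finite chain. At $g=0$ it is the variance rate of the part of $Y$ orthogonal to $W$.

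A period of length $3^j$ with normalized sum $G$ contributes $3^{j/2}(\sgn G-kG)$ to this part. Disjoint periods are independent. For nested periods whose levels differ by $i$, the normalized sums have correlation $\rho=3^{-i/2}$, and the variables $\sgn G-kG$ have covariance $k^2(\arcsin\rho-\rho)$. Each ordered pair of levels therefore contributes $k^2(\rho^{-1}\arcsin\rho-1)$ per unit time. The total is $nk^2\Theta+O(1)$, and so
\begin{equation}\label{Kvalue}
K=k^2\Theta>0 .
\end{equation}

The same process gives the fourth cumulant. Let $G=3^{-n/2}W_{3^n}$. To first order in $g$, the normalized sum is $G+g\sum3^{-i/2}\sgn G_I$. Here $I$ runs over the first $3^i-1$ periods of length $3^{n-i}$, for $1\le i\le n$. We have $\E[(G^3-3G)\sgn G_I]=-k3^{-3i/2}$. Letting $n\to\infty$, the derivative in the direction $\hat\delta$ of the standardized fourth cumulant of $x$, at $z=0$ and $y=0$, is
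\begin{equation}\label{kurt}
-4k\sum_{i\ge1}(3^i-1)9^{-i}=-\tfrac32k .
\end{equation}

\subsection{Proof of Theorem 2}

We choose an equivalent norm in which $\|L_0\|\le\vartheta<1$. While all quantities are small, Lemmas 1 and 2 and (\ref{K}) give $s_{n+1}^2\ge2s_n^2$ and
\begin{align}
\|w_{n+1}\|&\le\vartheta\|w_n\|+C\big[(g_n+\|w_n\|)^2+\epsilon g_n+1/s_n\big],\label{w}\\
\log\frac{g_{n+1}}{g_n}&=\epsilon\log3-\frac K2g_n^2+O(g_n^3+g_n\|w_n\|+1/s_n).\label{g}
\end{align}
Fix a small $\tau$, take $\epsilon_0\le\tau^3$, and start from Lemma 2(a). The bounds $g_n\le\tau$ and $\|w_n\|\le\tau^{3/2}$ then hold for all $n\ge n_0$. Indeed, (\ref{w}) preserves the second bound. The right side of (\ref{g}) is $O(\tau^2)$, and it is negative when $g_n\ge\tau/2$, so the first bound is preserved too.

In particular $g_{n+1}\ge(1-C\tau^2)g_n$, so that $1/s_n=o(g_n^3)$. Dividing (\ref{w}) by $g_n^2+\epsilon g_n$ shows that $\|w_n\|\le C(g_n^2+\epsilon g_n)$ for large $n$, with an absolute constant $C$. With $g_*=\sqrt{2\epsilon\log3/K}$, we obtain for large $n$
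\begin{equation}\label{flow}
\log\frac{g_{n+1}}{g_n}=\frac K2(g_*^2-g_n^2)+O(g_n^3+g_*^3).
\end{equation}
For $q=1/2$, the law of $(S_{3^n}+U)/s_n$ is the $x$-marginal of $f_n$ at $z=0$ and $y=0$. Thus $\Var S_t\asymp s_n^2$ for $3^n\le t\le3^{n+1}$, since the variance is increasing.

\medskip
\emph{(i)} For $\epsilon=0$, (\ref{flow}) reads $g_{n+1}^{-2}=g_n^{-2}+K+O(g_n)$. Hence $g_n=(Kn)^{-1/2}+O(1/n)$ and $f_n\to\gamma$. By (\ref{B}) and (\ref{Kvalue}),
\[
\log(s_n^2/3^n)=4\sqrt{n/\Theta}+O(\log n).
\]
This is the assertion, with $n=\log t/\log3+O(1)$.

\medskip
\emph{(ii)} Outside an interval $|g-g_*|\le C\epsilon$, the first term of (\ref{flow}) dominates the error. It moves $g_n$ towards this interval in steps too short to cross it. Hence, for all large $n$,
\begin{equation}\label{box}
g_n=g_*+O(\epsilon),\qquad\|w_n\|=O(\epsilon).
\end{equation}
In this region, the analytic function $g_+$ satisfies $\partial g_+/\partial g=1-Kg_*^2+O(\epsilon^{3/2})$ and $\partial g_+/\partial w=O(\epsilon)$. For two admissible points of the region, put $\alpha=|g-\tilde g|$ and $\beta=\|w-\tilde w\|$. By Lemma 1,
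\[
\alpha_+\le(1-c\epsilon)\alpha+C\epsilon\beta,\qquad
\beta_+\le(\vartheta+C\sqrt\epsilon)\beta+C\sqrt\epsilon\,\alpha .
\]
For small $\epsilon_0$, the distance $\alpha+\epsilon^{3/4}\beta$ therefore contracts by a factor $1-c\epsilon/2$.

The errors in Lemma 2(b) decay exponentially. Comparing step $n$ with step $n+1$, we see that $(g_n,f_n)$ converges exponentially fast. Comparing two values of $p$, we see that the limit does not depend on $p$.

Define $3^\eta$ as the limit of $B$. Then $s_n^2\asymp3^{(1+\eta)n}$. By (\ref{B}) and (\ref{box}), $\eta\log3=2kg_*+O(\epsilon)$, that is, $\eta=c_*\sqrt\epsilon+O(\epsilon)$. Convergence of $f_n$ implies convergence of the law and of all its moments. The limit is $\gamma+g_*\hat\delta+O(\epsilon)$, so by (\ref{kurt}) the fourth cumulant is $-\frac32kg_*+O(\epsilon)$, which is not zero.

\medskip
\emph{(iii)} Take the least $n$ with $\sum_{j\ge n}\lambda_j\le h/2$, so that $h\asymp\lambda_n$. By monotonicity, the votes lie between those of the two processes that keep only the terms $r<3^n$ and have fields $h/2$ and $3h/2$. These fields correspond to $z\asymp g_n$. Both processes are ergodic finite chains, with long-run mean per period $s_n\partial_\omega\Lambda(z,0)=s_nz(1+O(\tau))$. Hence both limits of $S_t/t$ are of order $g_ns_n3^{-n}$. It remains to insert the estimates of $g_n$ and $s_n$ obtained above and $3^{-an}\asymp h$.

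\section{Concluding Remarks}

Digital copycats with finite memory have a transition from normal diffusion to super-diffusion. For both rules, it is located exactly by the half moment of the memory, and any bias of the independent voters removes it. For the block rule with small $p$ and $a$ near $1/2$, we found three phases, with variances $t$, $t\exp[(c_*+o(1))\sqrt{2\log t}\,]$ and $t^{1+\eta}$. At first order, a majority amplifies signal and noise equally. At second order, it adds noise of its own. The balance between this noise and the heavy tail of $R$ fixes the effective strength of herding, which explains why $p$ disappears from the exponent.

Theorem 2 is proved only for the block rule, small $p$ and small $\epsilon$. We expect the same forms, with another constant $c_*$, for the sliding rule. For that rule, with $q=1/2$ and $P(R>n)\asymp n^{-a}$, Theorem 1 gives only the lower bounds $ct\log t$ at $a=1/2$ and $ct^{2-2a}$ for $a<1/2$.

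\appendix
\def\thesection{Appendix \Alph{section}}

\section{}

We prove Theorem 1(ii) for $q>1/2$; the case $q<1/2$ follows by symmetry. Choose $l$ with $h'=h-pP(R>l)>0$. For $s\ge2l$, define $Y^{(s)}$ with the same randomness as $X$, except that all votes up to time $s$, and all votes of copycats with $R>l$, are $-1$. Then $Y^{(s)}\le X$.

The process $Y^{(s)}$ is a finite chain with periodic transition probabilities and field $h'$. It forgets its state after any $2l$ consecutive independent voters. It dominates the corresponding chain with zero field, which is asymptotically symmetric, so its long-run mean is at least $h'$. The exponential bound for uniformly ergodic finite chains gives, for intervals $I$ after time $s$,
\begin{equation}\label{LD}
P\Big(\sum_{t\in I}Y_t^{(s)}\le2l\Big)\le Ce^{-c|I|}.
\end{equation}

Let $n=t-s$ be large and put $J=\lfloor\sqrt n\rfloor$. Define $X'$ by letting the copycats in $(s,t]$ with $|I|>J$ vote $+1$. By (\ref{LD}) for $Y^{(2l)}$, we have $X'_t=X_t$ except with probability $Cne^{-cJ}$.

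Call $u$ a cut time if, for every $r\le J$, each interval of length $r$ that starts in $[u-2r,u]$ has a positive sum under $Y^{(u-2J-1)}$. This event depends only on the randomness in $[u-2J,u+J]$, and its probability is at least some $c>0$. Indeed, by (\ref{LD}) the conditions with $r>r_0$ hold with probability at least $1/2$ for a fixed large $r_0$. Making all voters in $[u-2r_0,u+r_0]$ independent voters for $+1$ ensures the other conditions and can only help these.

After a cut time $u$, every copycat of $X'$ whose interval starts at or before $u$ votes $+1$. Then $X'_t$ is determined by the randomness after $u$. The interval $(s+2l,t)$ contains at least $cn/J$ independent trials for a cut time. Hence $|\mathrm{Cov}(X_s,X_t)|\le Cne^{-c\sqrt n}$, which is summable in $n$.

\section{}

We construct $L_0$. Let $L$ be the derivative of $f\mapsto\cS_{1,1}\cC(0,f)$ at $\gamma$, and let $m',v'$ be the derivatives of $m,v$ there. Let $\mathcal E$ be the space of symmetric $\delta$ with $\delta1=0$ and $m'\delta=v'\delta=0$. It is invariant under $L$, since (\ref{RG}) preserves $m$ and $v$. We prove that
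\begin{equation}\label{contr}
\|L^n\delta\|\le C3^{-n/8}\|\delta\|\qquad(\delta\in\mathcal E).
\end{equation}

\emph{Vanishing moments.} Let $\nu(z)$ be the $x$-marginal of $\gamma(z)*\delta(z)$, and put $\psi(z,\omega)=\int e^{\omega x}\nu(z,dx)$. Perturbation of the rank one operator shows that the first variation of $\Lambda$ is $e^{-2\omega z-\omega^2}\psi$. We have $\psi(z,0)=0$ and $\psi(-z,-\omega)=\psi(z,\omega)$. Since $m'\delta=v'\delta=0$, all Taylor coefficients of $\psi$ of total order at most three vanish.

\emph{Smoothing.} Consider $J\ge4$ consecutive blocks in a field $\zeta$ with $|\zeta|<J^{-1/2}$. One block is $\delta$ and the others are $\gamma$. We test only their total, against functions bounded by $e^{|x|/\sqrt J}$.

If $\delta$ comes first, the result has norm at most $CJ^{-1/2}\|\delta\|$. Indeed, the Gaussian blocks turn the test function into one whose derivative is at most $CJ^{-1/2}e^{|x|/\sqrt J}$, and $\delta$ annihilates constants.

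In any other position, the result is at most $CJ^{-2}\|\delta\|$. To see this, we merge $\delta$ with the preceding block and put $z'=\zeta\sqrt J$. The total divided by $\sqrt J$ has density $D(J^{-1/2})$, where
\[
D(s)(x)=\int\nu(sz',dx')\,\phi_J(x-sx')
\]
and $\phi_J$ is the Gaussian density with mean $(1-2/J)z'$ and variance $1-2/J$. By the vanishing moments, $D$ and its first three derivatives vanish at $s=0$. For $0\le s\le1/2$, the fourth derivative has norm at most $C\|\delta\|$ in $L^1(e^{|x|}dx)$. This follows from Cauchy's estimate and $|x'|^4e^{|x'|/2}\le Ce^{|x'|}$. Taylor's formula gives the claim.

Thus the sum over all $J$ positions of $\delta$ is at most $CJ^{-1/2}\|\delta\|$. This bound is trivial for $J<4$.

\emph{Summation.} Put $N=3^n$. The kernel $L^n\delta$ is the sum over the $N$ positions of $\delta$ among $N-1$ Gaussian blocks in the field $z/\sqrt N$, with the total divided by $\sqrt N$. The first $n$ input coordinates are ignored. The output consists of the signs of the sums of the last $N/3,N/9,\dots,1$ blocks, followed by the output of the last block.

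These $n$ intervals divide the blocks into groups of sizes $2N/3,2N/9,\dots,2,1$. Apart from the last output, a test function $u$ depends only on the group totals. The Gaussian blocks outside the group containing $\delta$ cost a bounded factor, since their absolute measure is at most $e^{1/2}$ times a real Gaussian law.

Only the first position gives a term that depends on the input. The shift of the input coordinates costs $\theta^{-n}$, so this term has norm at most
\[
C\theta^{-n}N^{-1/2}\|\delta\|=CN^{-1/4}\|\delta\|.
\]

For the other positions, write $u=u'+u''$, where $u'$ is obtained by setting all output coordinates beyond $i=\lfloor n/2\rfloor$ to zero. For $u'$ we may merge the last $3^{n-i}$ blocks into one group. Summing the smoothing bound over the groups gives $C3^{-(n-i)/2}\|\delta\|$.

The function $u''$ is bounded by $\theta^ie^{|x|}$, and its norm as a function of the last output is at most $C\theta^ie^{|x|}$. We use the trivial bound for the last block and the smoothing bound for the other groups. The total is at most $C\theta^i\|\delta\|$. This proves (\ref{contr}).

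Finally, let $\gamma_m,\gamma_v$ be the derivatives of the Gaussian kernel with respect to its susceptibility and its variance. Put $\Pi\delta=(m'\delta)\gamma_m+(v'\delta)\gamma_v$. Then $1-\Pi$ projects onto $\mathcal E$, and $L_0=L(1-\Pi)$ has spectral radius less than one.

\section{}

\emph{Proof of Lemma 1.} For parameters near one,
\begin{equation}\label{dil}
\|(\cS_{A,B}-\cS_{\tilde A,\tilde B})F\|\le C(|A-\tilde A|+|B-\tilde B|)(\|F\|+\|\partial F\|).
\end{equation}
In the variable $z$ this is Cauchy's estimate, because $1/\sqrt3<3/4$. In the variable $x$ it follows from
\[
\partial_su(x/s)=s^{-1}u(x/s)-\partial_x[(x/s)u(x/s)]
\]
and from $|x|e^{|x|/s}\le Ce^{|x|}$ for $s$ near $\sqrt3$.

Put $F_0=\cC(0,\gamma)$ and $H=\cC(g,f)-F_0$. For two admissible points, let $d=|g-\tilde g|+\|\delta-\tilde\delta\|$. We expand the difference of the products (\ref{C}) one factor at a time. Each term has one factor of norm at most $Cd$, and we put $\partial$ on another factor. Hence
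\begin{equation}\label{H}
\|H-\tilde H\|+\|\partial(H-\tilde H)\|\le CMd .
\end{equation}
Now write
\[
f_+=\big[\cS_{A,B}F_0+\cS_{1,1}H\big]+(\cS_{A,B}-\cS_{1,1})H .
\]
The bracket is a smooth function of $(g,\delta)$, because $F_0$ is Gaussian. Its linear part at the origin is $L\delta+gb$, which defines $b$. Its remainder has Lipschitz constant $C\tau$. By (\ref{dil}) and (\ref{H}), so does the last term.

Since $m=v=1$ on admissible kernels, $\|\Pi(\delta-\tilde\delta)\|\le C\tau d$. We may therefore replace $L$ by $L_0$. Lastly, $\|\partial f_+\|\le C_0+C_0M\tau$ with an absolute constant $C_0$. This is at most $M$ if $M\ge2C_0$ and $\tau$ is small.

\medskip
\emph{Proof of Lemma 2(a).} First let $p=0$. Truncating $y'$ to $i$ coordinates changes $f_nu$ by $O(\theta^i)$. For fixed $i$, these signs and the normalized sum of the last third of the period converge jointly in law to their Brownian counterparts.

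The sum of the first two thirds, with $U$ added, is independent of them. By the local limit theorem for the binomial law, its normalized density converges to a Gaussian density in every exponentially weighted $L^1$ norm. The weighted variation of this density stays bounded.

The field $h=zs_n/\chi_n$ multiplies the law by $\prod_t(1+hX_t)$. This factor tends to $e^{zx-z^2/2}$, and both it and its difference quotient in $x$ are bounded by $Ce^{2|x|}$. Thus $\|f_n-\gamma\|\to0$ and $\sup_n\|\partial f_n\|<\infty$. We take $M$ larger than twice this supremum. We then fix a large $n_0$ and use continuity in the finitely many weights $\lambda_j$, $j\le n_0$.

\medskip
\emph{Proof of Lemma 2(b).} Let $F$ be the kernel of a period of length $3^{n+1}$, written in the units of level $n$. For a kernel $f$, let $f^\sharp$ collect the mass of each lattice cell, of width $2/s_n$, at its centre. The definition of the model gives $F^\sharp=\cC(g_n,f_n^\sharp)$.

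For kernels that are constant on cells, $\|\partial f\|$ is comparable to the norm of the lattice difference quotient of $f^\sharp$. This quotient obeys the same rules for products and restrictions as $\partial$. Write the first factor in (\ref{C}) as $\gamma^\sharp+\delta_n^\sharp$. We put the difference quotient on the Gaussian factor in the first term, and on the second factor in the second term. This gives
\[
\|\partial F\|+\|\partial f_{n+1}\|\le C_1+C_1M\|\delta_n\|
\]
with an absolute constant $C_1$. We fix $M\ge2C_1$, so that this is at most $M$ for small $\|\delta_n\|$.

Period sums are odd, so adding $U$ does not change their signs. Hence $\cC(g_n,f_n)$ is $F$ with two further independent copies of $U/s_n$ added to $x$, and
\[
\|F-\cC(g_n,f_n)\|\le C\|\partial F\|/s_n .
\]
In particular, $m(F)=3A+O(1/s_n)$ and $v(F)=3B+O(1/s_n)$. We have $\chi_{n+1}=m(F)\chi_n$, $s_{n+1}^2=v(F)s_n^2$ and $f_{n+1}=\cS_{m(F)/3,\,v(F)/3}F$. The assertion now follows from (\ref{dil}).

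\end{document}
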